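# Limits of Node Clustering for Divide-and-Conquer Construction of Topic-Connected Overlays

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer algorithms for publish/subscribe overlay design split the nodes into $p$ parts, build a topic-connected overlay (TCO) on each part, and add edges between the parts. In the degree bound of Chen, Vitenberg and Jacobsen, a random split costs an additive term $O(\eta)$, where $\eta$ bounds the subscription size of the nodes being split. We ask how much of this cost the best possible clustering can save, provided that every part has at least half the average size.

For large $\eta$ and $\log_2\eta\le p\le 2^{c\eta}$, it saves at most a constant factor in the worst case: there are instances of optimal degree at most 3 on which every such split forces degree $\Omega(\eta)$. For fixed $p$ and optimal degree at most $D$, we prove upper and lower bounds whose exponents of $\eta$ are both $1-(1+o(1))\ln\frac{p}{p-1}/\ln D$ as $D\to\infty$. Finally, the worst-case cost is bounded independently of $\eta$ if and only if $D\le2$, or $p=2$ and $D\le5$, or $p=D=3$.

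## I. Introduction

In a topic-based publish/subscribe (pub/sub) system, messages travel over an overlay network. The overlay is topic-connected if the subscribers of each topic induce a connected subgraph, so that no node relays messages it does not want. Links are costly to maintain, and the MinMax-TCO problem [2] asks for a TCO of the smallest maximum degree $D_{OPT}$.

Chen, Vitenberg and Jacobsen [1] accelerate the construction by divide-and-conquer. They set aside the nodes with more than $\eta$ subscriptions, split the others at random, build a TCO on each part, and join the results. The bound they state for their DCB-M algorithm is
$$O\big(\eta+D_{OPT}\cdot\log(|V||T|)\big).$$
The term $\eta$ is substantial, since giving every topic its own ring costs only $2\eta$.

The natural remedy is *node clustering*, which places nodes with similar interests together. It is considered in [1] and put aside because it is slow, hard to decentralize, and may give uneven parts. Its effect on the degree is left open. The lower bound in [1, Lemma 8] concerns one unlucky partition and does not exclude a good one.

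We study the best balanced partition, with no limit on the time or knowledge used to find it. Our contributions are as follows.

1) *With many parts, the additive term cannot be improved.* For large $\eta$ and $\log_2\eta\le p\le2^{c\eta}$, we construct instances with $D_{OPT}\le3$ in which **every** set of between $|V|/(2p)$ and $|V|/p$ nodes needs average degree $\Omega(\eta)$ (Theorem 1). For $p\le\eta$, the greedy algorithm of [2] achieves degree $O(\log\eta)$ on the undivided instance.

2) *With few parts, clustering saves a small power of $\eta$.* We determine that power asymptotically as the optimal degree grows (Theorems 2 and 3, Corollary 1).

3) *We classify when dividing has bounded cost* (Theorem 4). Two parts are affordable up to optimal degree five, three parts up to degree three, and four or more parts only up to degree two.

The lower bounds apply to any algorithm that builds a TCO on each part of a balanced partition and keeps its edges, whatever it does in the combine phase. The upper bounds are existence results, and their proofs start from an optimal overlay.

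## II. Related Work

Chockler et al. [3] introduced the problem of minimizing the number of edges of a TCO, and Hosoda et al. [4] studied its approximability. Onus and Richa [2] gave an $O(\log(|V||T|))$-approximation for the maximum degree. Divide-and-conquer algorithms for the two objectives appear in [5] and [1]. We know of no earlier lower bound for such algorithms that holds for all balanced partitions.

The closest combinatorial work concerns colorings with small monochromatic components. Two colors suffice for maximum degree five [6] but not for six [7], and [8] gives quantitative lower bounds. Our threshold for $p=2$ rests on these ideas. From [7], [9], [10] we take the use of graphs of large girth and their line graphs, along with the edge count showing that they are hard to break into small pieces. Cutting long paths by an independent transversal also follows [6], [7].

Our setting differs in two ways. First, large components do not by themselves force a degree comparable to $\eta$. That requires a small family of topics that defeats all partitions at once. Second, for $p\ge3$ we need small components in the *complement* of each color class. We have not found the resulting statement on subcubic graphs (Lemma 7) in the literature. Related two-colorings are studied in [11], [12].

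Lemma 2 adapts the standard expander-walk argument [13] to non-backtracking walks. Lemma 4 is a nonconstructive variant of the fractional hitting-set criterion of Harris and Srinivasan [14], and we prove it by an induction in the style of Rosenfeld [15].

## III. Background

An instance $I(V,T,Int)$ has $n=|V|$ nodes, and $V_t$ denotes the set of subscribers of topic $t$. The *subscription size* of a node is its number of topics. A TCO on $A\subseteq V$ is a graph on $A$ in which every nonempty set $V_t\cap A$ induces a connected subgraph. We write $D_{OPT}(A)$ for the least maximum degree of such a graph. Throughout, $p\ge2$, $n\ge p$ and $\theta=1-1/p$.

**Definition 1** (Price of partitioning). A partition $V_1,\dots,V_p$ of $V$ is *balanced* if every part has at least $n/(2p)$ nodes. The *price* of an instance is the minimum of $\max_iD_{OPT}(V_i)$ over balanced partitions. $F(D,p,\eta)$ is the largest price of an instance with $D_{OPT}(V)\le D$ and all subscription sizes at most $\eta$.

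Using one path per topic gives $F(D,p,\eta)\le2\eta$. Also, $F$ is nondecreasing in $D$ and $\eta$. Call a set $A$ *$p$-sized* if $n/(2p)\le|A|\le n/p$. The smallest part of a balanced partition is $p$-sized.

A *dart* is an edge with a direction. A walk is *non-backtracking* if it never follows a dart by its reverse. We use four published results.

**Fact 1** [16]. For every prime power $q$ there are arbitrarily large connected $(q+1)$-regular graphs in which all adjacency eigenvalues except the largest have absolute value at most $2\sqrt q$, and whose girth is at least $\frac23\log_qN$. Here $N$ is the number of vertices. For $q=2$ one may take $N=2^{3d}-2^d$ for every large even $d$.

**Fact 2** (the main inequality in [17]). A graph with $E$ edges, minimum degree at least 2 and average degree $d$ has at least $2E(d-1)^{s-1}$ non-backtracking walks of $s$ darts.

**Fact 3** [6]. The vertices of a graph of maximum degree at most 5 can be split into two sets, each inducing components of at most $20000$ vertices.

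**Fact 4** [18]. In a graph of maximum degree at most $\Delta$, any disjoint vertex sets of size at least $2\Delta$ have pairwise non-adjacent representatives.

## IV. A Lower Bound for Every Clustering

We fix a sparse *host* overlay and take random walks in it as topics. A walk that leaves a part for a long time and then returns forces an edge inside that part. We show that such walks are frequent and that few of them can share an edge.

### A. Host Overlays

Let $\Gamma$ be a graph from Fact 1 on $N$ vertices. The host $G$, whose vertex set is $V$, is of one of two kinds.

- The *vertex host* has $q=2$ and $G=\Gamma$. Its degree is 3. Put $\beta=(2p-5)/(p-1)$.
- The *edge host* is the line graph of $\Gamma$. Its degree is $2q$. Put $\beta=(q+1)\theta-1$.

In both cases $\beta<q$. In Sections IV and V we assume $\beta>1$.

Each dart of $\Gamma$ names a node of $G$, namely its head in the vertex host and its underlying edge in the edge host. Start at a uniformly random dart and repeatedly choose one of the $q$ non-backtracking continuations uniformly. Let $X_i$ be the node named by the $i$-th dart. The process is stationary, each $X_i$ is uniform on $V$, and consecutive nodes are adjacent in $G$.

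Suppose the girth of $\Gamma$ exceeds $2\ell$. Then the $q^\ell$ continuations of a dart by $\ell$ steps end at distinct nodes. Hence, for every node $v$ and every $j>\ell$,
$$\Pr[X_j=v\mid\text{the first }j-\ell\text{ darts}]\le q^{-\ell}.\tag{1}$$

### B. Leaving a Part and Returning to It

Fix a $p$-sized set $A$. Let $\alpha=|A|/n$ and $f(s)=\Pr[X_1,\dots,X_s\notin A]$.

**Lemma 1** (Staying outside). $f(s)\ge\frac1{15}(\beta/q)^s$.

*Proof:* Delete from $\Gamma$ the vertices or edges that belong to $A$, leaving $N'$ vertices and $E'$ edges.

For the vertex host, $N'=(1-\alpha)N$ and $E'\ge(\frac32-3\alpha)N$. Since $\beta>1$ means $p\ge5$, we have $(E'-N')/|E(\Gamma)|\ge(1-4/p)/3\ge1/15$.

For the edge host, $N'=N$ and $E'\ge\theta(q+1)N/2$. Thus $(E'-N')/|E(\Gamma)|\ge1-\frac1p-\frac2{q+1}$. This quantity is positive because $\beta>1$. By integrality it is at least $1/10$, $1/6$ and $1/12$ for $p=2$, $p=3$ and $p\ge4$, respectively.

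In both cases the average degree $2E'/N'$ is at least $\beta+1>2$. Repeatedly delete vertices of degree at most one. This decreases neither the excess of edges over vertices nor the average degree. What remains has minimum degree at least 2 and at least $|E(\Gamma)|/15$ edges. By Fact 2 it contains at least $\frac2{15}|E(\Gamma)|\beta^{s-1}$ of the $2|E(\Gamma)|q^{s-1}$ equally likely walks, and all of these avoid $A$. ■

**Lemma 2** (Returning). $f(s)\le2e^{-c_0s/p}$, where $c_0=1/8000$.

*Proof:* Consider real functions on darts, with the inner product given by the uniform distribution. Let $P$ be the transition operator, let $R$ reverse darts, and let $Q$ be the orthogonal projection onto functions that depend only on the tail. Then
$$P=R\big(Q-q^{-1}(\mathrm{Id}-Q)\big).$$
So $P$ preserves constants and mean-zero functions, and
$$\|Pg\|^2\le\|Qg\|^2+\tfrac14\|g-Qg\|^2\le\|g\|^2.\tag{2}$$
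On functions of the tail, $QRQ$ acts as the normalized adjacency operator of $\Gamma$. Its norm on mean-zero functions is therefore at most $2\sqrt q/(q+1)<0.95$.

Let $g$ have mean zero and norm one. If $\|g-Qg\|\ge1/25$, then (2) gives $\|P^2g\|^2\le\|Pg\|^2\le0.999$. Otherwise $\|QPg\|\le0.95+1/50$, and (2) applied to $Pg$ gives $\|P^2g\|^2\le\frac14+\frac34(0.97)^2\le0.999$.

Let $\Pi$ set a function to zero on the darts that name nodes of $A$. By Cauchy–Schwarz, the constant component of $\Pi g$ carries at most a $1-\alpha$ fraction of its squared norm, for every $g$. Hence $\|P^2\Pi\|^2\le1-\alpha/1000$. With $r=\lfloor(s-1)/2\rfloor\ge s/2-1$,
$$f(s)\le\langle1,\Pi(P^2\Pi)^r1\rangle\le e^{-\alpha r/2000}.$$
The claim follows from $\alpha\ge1/(2p)$. ■

### C. The Hard Instance

For positive integers $\eta,\ell,M$, define
$$\varphi=\tfrac1{15}(\beta/q)^\ell,\qquad h=\lceil(p/c_0)\ln(8/\varphi)\rceil,\qquad L=2h+\ell,\qquad\mu=\eta Lq^{-\ell}.$$

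**Lemma 3** (All parts are expensive). Suppose that $\Gamma$ has girth greater than $2\ell$, that $n\ge8L$, and that
$$\eta p\varphi/L\ge256\ln(ep),\tag{3}$$
$$Le^{-\eta/3}+L^2q^{-\ell}+L^2\mu^M/M!\le\varphi/32.\tag{4}$$
Then there is an instance with subscription sizes at most $\eta$ for which $G$ is a TCO, and in which every TCO on every $p$-sized set $A$ has at least $\frac{\eta p\varphi}{64LM}|A|$ edges.

*Proof:* Sample $m=\lceil\eta n/(8L)\rceil\le\eta n/(4L)$ independent walks $X_1,\dots,X_L$. Divide each into a *prefix* of $h$ positions, a *middle* of $\ell$ positions and a *suffix* of $h$ positions. A walk *spans* a pair of distinct nodes if one occurs in its prefix and the other in its suffix. A set $A$ *cuts* a walk if it meets the prefix and the suffix but not the middle.

*Every $p$-sized set cuts many walks.* By Lemmas 1 and 2, such a set cuts a random walk with probability at least $f(\ell)-2f(h)\ge\varphi/2$. By the Chernoff bound and (3), it cuts fewer than $m\varphi/4$ walks with probability at most
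$$e^{-m\varphi/16}\le(ep)^{-2n/p}.$$
There are at most $(ep)^{n/p}$ such sets. So with probability greater than $1/2$, each of them cuts at least $m\varphi/4$ walks.

*Few walks overlap too much.* Call a walk *bad* if one of the following holds:

(a) one of its nodes lies on at least $\eta$ other walks;

(b) its prefix and suffix share a node;

(c) it spans a pair that at least $M$ other walks span.

A random walk contains a given node with probability at most $L/n$. So (a) has probability at most $L(\eta/4)^\eta/\eta!\le Le^{-\eta/3}$. By (1), (b) has probability at most $h^2q^{-\ell}$. Again by (1), a random walk spans a given pair with probability at most $2h^2q^{-\ell}/n\le\mu/m$. So (c) has probability at most $h^2\mu^M/M!$. By (4) and Markov's inequality, at most $m\varphi/8$ walks are bad with probability at least $3/4$.

*The instance.* Fix a sample with both properties. Make a topic from the node set of each walk that is not bad. Then $G$ is a TCO, and (a) bounds the subscription sizes by $\eta$.

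A $p$-sized set $A$ cuts at least $m\varphi/8$ of the retained walks. For each of them, $V_t\cap A$ is the disjoint union of a nonempty set in the prefix and a nonempty set in the suffix. A TCO on $A$ must therefore contain a pair spanned by that walk. By (c), one edge serves at most $M$ retained walks. The number of edges is thus at least $m\varphi/(8M)\ge\eta n\varphi/(64LM)$, and $n\ge p|A|$. ■

## V. Selecting Parameters

We apply Lemma 3 in two regimes.

**Theorem 1** (Many parts). There are constants $c>0$ and $\eta_0$ with the following property. For all $\eta\ge\eta_0$ and $\log_2\eta\le p\le2^{c\eta}$, there is an instance of size polynomial in $\eta$ and $p$ such that

(a) $D_{OPT}(V)\le3$ and all subscription sizes are at most $\eta$;

(b) every TCO on every $p$-sized set $A$ has at least $c\eta|A|$ edges.

In particular, $F(3,p,\eta)=\Theta(\eta)$ in this range.

*Proof:* Use the vertex host with $M=1$ and $\ell=\lceil\log_2(\eta p^4)\rceil$. If $\eta_0$ is large, then $p$ is large and $\ell\le2p$. Hence $\varphi\ge\frac1{15}(1-\frac3{2p-2})^{2p}$ is at least a positive constant, and $L=O(p)$.

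The left side of (3) is $\Omega(\eta)$, so (3) holds when $c$ is small and $\eta_0$ is large. The three terms in (4) are $O(pe^{-\eta/3})$, $O(1/(\eta p^2))$ and $O(1/p)$, so (4) holds too.

Take the smallest graph from Fact 1 with $N\ge\max(8L,2^{3\ell+1})$. Its girth exceeds $2\ell$, and $N=O(\eta^3p^{12})$. Lemma 3 gives the instance, with at most $\eta N$ topics. ■

All nodes of this instance are lightweight in the sense of [1]. No choice of representative sets or coverage factor helps, because the edges are forced before the combine phase begins. Since (b) counts edges, the obstruction also applies to the average-degree objective of [5].

**Theorem 2** (Few parts). Fix $p$ and a host of degree at most $D$ with $\beta>1$. Let $\gamma_-=\ln\beta/\ln q$. Then, as $\eta\to\infty$,
$$F(D,p,\eta)=\Omega(\eta^{\gamma_-}/\ln^4\eta).$$

*Proof:* Take $\ell=\lceil\log_q(\eta\ln^2\eta)\rceil$, $M=\lceil\ln\eta\rceil$ and a sufficiently large $\Gamma$. Then $\varphi=\Omega(\eta^{\gamma_--1}/\ln^2\eta)$ and $L=O(\ln\eta)$, and $\mu\le1$ for large $\eta$.

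Since $\gamma_->0$, the left side of (3) tends to infinity. The middle term of (4) is $O(1/\eta)=o(\varphi)$, and the other two terms decay faster than any power of $\eta$. Lemma 3 gives the bound. ■

## VI. What Clustering Can Achieve

For fixed $D$ and $p$, we now show that a sublinear price is always attainable. Assigning nodes to parts independently at random does not attain it: among sufficiently many disjoint copies of the example in [1, Lemma 8], one is likely to be split badly. We remove such local accidents with a local lemma.

### A. A Local Lemma for Counts

**Lemma 4** (Few events in every class). Consider finitely many independent variables and finitely many events. Each event $Y$ is determined by a nonempty set $\mathrm{var}(Y)$ of at most $s$ variables. The events are divided into classes. Let $K>0$, and suppose that

(a) the probabilities of the events in any one class sum to at most $K/4$;

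(b) the probabilities of the events using any one variable sum to at most $K/(8s)$.

Then there is an outcome in which fewer than $K$ events of each class occur.

*Proof:* For a set $U$ of variables and a class $\kappa$, let $N_\kappa^U$ count the events of $\kappa$ that occur and satisfy $\mathrm{var}(Y)\subseteq U$. For a set $\mathcal C$ of classes, put
$$W(U,\mathcal C)=\prod_{\kappa\in\mathcal C}\max(0,\,1-N^U_\kappa/K),\qquad Z(U,\mathcal C)=\mathbb E\,W(U,\mathcal C).$$
We prove by induction on $|U|+|\mathcal C|$ that, for $x\in U$ and $\kappa\in\mathcal C$,
$$Z(U,\mathcal C)\ge(1-\tfrac1{2s})\,Z(U-x,\mathcal C),\tag{5}$$
$$Z(U,\mathcal C)\ge\tfrac12\,Z(U,\mathcal C-\kappa).\tag{6}$$

Let $(U',\mathcal C')$ be a smaller pair and $Y$ any of the events. Removing $\mathrm{var}(Y)$ from $U'$ can only increase $W$, and makes it independent of $Y$. Applying (5) at most $s$ times gives
$$\mathbb E[1_YW(U',\mathcal C')]\le\Pr[Y]\,Z(U'\setminus\mathrm{var}(Y),\mathcal C')\le2\Pr[Y]\,Z(U',\mathcal C').\tag{7}$$

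We have $W(U,\mathcal C)\ge(1-N_\kappa^U/K)\,W(U,\mathcal C-\kappa)$. Taking expectations and using (7) and (a) proves (6).

For (5), use $\prod a_i-\prod b_i\le\sum_i(a_i-b_i)\prod_{k\ne i}a_k$, which holds when $0\le b_i\le a_i$. Writing $\kappa(Y)$ for the class of $Y$,
$$Z(U-x,\mathcal C)-Z(U,\mathcal C)\le\frac1K\sum_{\substack{Y:\ x\in\mathrm{var}(Y)\\ \kappa(Y)\in\mathcal C}}\mathbb E\big[1_YW(U-x,\mathcal C-\kappa(Y))\big].$$
By (7), then (6) for $(U-x,\mathcal C)$, and then (b), this is at most $\frac4{8s}Z(U-x,\mathcal C)$. This proves (5).

Since $Z(\emptyset,\mathcal C)=1$, (5) shows that $Z$ is positive when all variables and classes are included. Any outcome with $W>0$ is as required. ■

### B. A Good Partition

**Theorem 3** (Upper bound). Let $D\ge3$, $\eta\ge2$, $j=\lceil\log_{D-1}\eta\rceil$ and $\gamma_+=1-\ln(1/\theta)/\ln(D-1)$. Then
$$F(D,p,\eta)\le320\,pD^2j^3\,\eta^{\gamma_+}.$$
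The bound is attained by a partition whose part sizes differ by at most one.

*Proof:* Let $G$ be a TCO on $V$ of maximum degree at most $D$. For each topic with at least two subscribers, fix a spanning tree of $G[V_t]$ and a closed tour that uses each tree edge twice. The tour visits each node at most $D$ times. For a part $A$, join the nodes at consecutive visits of each tour to $A$, whenever they are distinct. This gives a TCO on $A$.

*Tests.* A *test* consists of an owner $v$ and a set $S$ of other nodes. It *passes* if no node of $S$ lies in the part of $v$. We give $v$ two kinds of tests, counted with multiplicity.

- For each path of $G$ that starts at $v$ and has between 1 and $j$ edges, $S$ is the interior of the path.
- For each topic with more than $j$ subscribers, each visit of its tour to $v$, and each of the two directions, $S$ consists of the first $j$ distinct nodes other than $v$ met from that visit.

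Suppose $v\in A$ is joined to $u$, the next node of $A$ along some tour. If the topic has at most $j$ subscribers, or if $u$ is among the first $j$ distinct nodes met, then a path test ending at $u$ passes. Otherwise the corresponding tour test passes. Distinct neighbors give distinct tests. So the degree of $v$ is at most the number of its tests that pass.

*Probabilities.* Divide the nodes into groups of $p$, padding the last group with dummies. Independently for each group, assign its members to the parts by a uniformly random bijection. The part sizes then differ by at most one.

Condition on the part of $v$. Another group containing $a$ members of $S$ places none of them in that part with probability $1-a/p\le\theta^a$. The group of $v$ contains at most $p-1$ members of $S$. Hence a test passes with probability at most $\theta^{|S|-p+1}\le e\theta^{|S|}$.

*Loads.* Put $\Lambda=((D-1)\theta)^j$, and note that $(D-1)\theta\ge1$ and $\eta\theta^j\le\Lambda$. Fix a node $u$. We sum the pass probabilities of the tests that involve $u$, as owner or as member.

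At most $D(D-1)^{i-1}$ directed paths with $i$ edges have $u$ at a given position. So path tests contribute at most $eDj^2\Lambda$.

A tour test that involves $u$ reaches it within $2j$ steps, since it uses at most $j$ tree edges to get there. There are thus at most $2(2j+1)D\eta$ such tests, and they contribute at most $6eDj\Lambda$.

The total is at most $20Dj^2\Lambda$. Apply Lemma 4 with the bijections as variables, one class per owner, $s=j+1$ and $K=8(j+1)p\cdot20Dj^2\Lambda$. In the resulting partition all degrees are below $K\le320pDj^3\Lambda$. Finally, $\Lambda=(D-1)^{j\gamma_+}\le D\eta^{\gamma_+}$. ■

**Corollary 1** (The exponent). For fixed $D\ge8$ and $p\ge2$, as $\eta\to\infty$,
$$\eta^{\gamma_--o(1)}\le F(D,p,\eta)\le\eta^{\gamma_++o(1)},$$
where both exponents have the form
$$1-\Big(1+O\big(\tfrac1{\ln D}\big)\Big)\frac{\ln\frac p{p-1}}{\ln D}$$
with an absolute implied constant.

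*Proof:* Use the edge host with $q$ a power of two in $(D/4,D/2]$. Then $q\ge4$, so $\beta>1$. We have $\ln q=\ln D-O(1)$ and $\beta=q\theta\big(1-\frac1{q(p-1)}\big)$. Hence $\ln(q/\beta)=(1+O(1/q))\ln(1/\theta)$. Apply Theorems 2 and 3. ■

## VII. When Dividing Has Bounded Cost

For small $D$ and $p$, a partition can do much better than Theorem 3 suggests.

### A. Partitions of Bounded Price

**Lemma 5** (Small components suffice). Let $G$ be a TCO on $V$ of maximum degree at most $D$. If every component of $G-A$ has at most $K\ge1$ nodes, then $D_{OPT}(A)\le D^2K$.

*Proof:* Join two nodes of $A$ whenever $G$ has a path between them with no interior node in $A$. This is a TCO on $A$. Each of the at most $D$ neighbors of $v\in A$ in $G$ either lies in $A$ or lies in a component with at most $DK$ neighbors in $A$. ■

**Lemma 6** (Two parts). Let $K_1=20000\cdot6^6$. A graph of maximum degree at most 5 on $m\ge2$ vertices can be split into two sets of at least $2m/7$ vertices, each inducing components of at most $K_1$ vertices.

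*Proof:* Start from Fact 3, and suppose the smaller set $A$ has fewer than $2m/7$ vertices. Properly color the graph with six colors and scan the vertices, one color at a time. Move a vertex into $A$ if it has at most one neighbor there. Stop when $|A|=\lceil2m/7\rceil$, at which point the other set still has at least $2m/7$ vertices.

While one color is scanned, components of $A$ do not merge, and each grows by a factor of at most six. The target size must be reached. Otherwise every vertex outside $A$ ends with at least two neighbors in $A$, so $2(m-|A|)\le5|A|$, a contradiction. ■

**Lemma 7** (Three parts). There are constants $K_2$ and $n_0$ such that every graph $G$ of maximum degree at most 3 on $n\ge n_0$ vertices has a partition into three sets of at least $n/6$ vertices, the removal of any one of which leaves components of at most $K_2$ vertices.

*Proof:* Adding edges only makes the claim harder, so we may assume that the vertices of degree less than 3 are pairwise adjacent.

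*Step 1: the first set.* Let $C$ be inclusion-maximal among the independent sets that contain at most two neighbors of every vertex. By maximality:

(∗) Every vertex outside $C$ with no neighbor in $C$ is adjacent to a vertex with two neighbors in $C$.

Let $a_i$ count the vertices outside $C$ with $i$ neighbors in $C$. By (∗), $a_0\le a_2$. So $n-|C|\le a_1+2a_2\le3|C|$, and $|C|\ge n/4$. At most one vertex of $C$ has degree less than 3, so also $3|C|-3\le2(n-|C|)$. This gives $n-|C|\ge(3n-3)/5$.

*Step 2: the other two sets.* Form a graph on $V\setminus C$ by joining vertices that are adjacent in $G$ or have a common neighbor in $C$. A vertex with $i\le2$ neighbors in $C$ has degree at most $2i+(3-i)\le5$ in this graph. Lemma 6 splits it into sets $A$ and $B$, each of size at least $(6n-6)/35$.

Since $C$ is independent, the $A$-vertices of a component of $G[A\cup C]$ are connected in the auxiliary graph. So the component has at most $4K_1$ vertices. The same holds for $G[B\cup C]$.

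*Step 3: cutting $G-C$.* Let $H=G-C$, and obtain $H^\circ$ by deleting the vertices of degree at most one in $H$. By (∗), every vertex of degree 3 in $H$ has a neighbor of degree one in $H$. Hence $H^\circ$ is a disjoint union of paths and cycles.

Put $\rho=4K_1+1$ and $s=2\cdot3^{\rho+1}$. Divide each of these paths and cycles into segments of $s$ consecutive vertices and one remainder of fewer than $s$. A ball of radius $\rho$ in $G$ has fewer than $3^{\rho+1}$ vertices. By Fact 4 we can choose one vertex from each segment so that the chosen vertices are pairwise at distance greater than $\rho$ in $G$. Let $X$ be the set of chosen vertices.

The required partition is $A\setminus X$, $B\setminus X$, $C\cup X$. Since $|X|\le n/s$ and $\frac6{35}-\frac1s>\frac16$, all three sets are large enough when $n$ is large.

Removing $C\cup X$ leaves $H-X$. Components of $H^\circ-X$ have fewer than $3s$ vertices, so components of $H-X$ have at most $12s$.

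Removing $A\setminus X$ leaves $G[B\cup C]$ together with the vertices of $A\cap X$. By the choice of $\rho$, no two of these added vertices are adjacent to each other or to the same component of $G[B\cup C]$. So the components have at most $12K_1+1$ vertices. The case of $B\setminus X$ is symmetric. ■

### B. Instances of Unbounded Price

At the boundary of the classification we have $\beta=1$, so Lemma 3 does not apply. A simpler family of topics gives a weaker bound that suffices.

**Lemma 8** (Logarithmic price). Fix $(D,p)$ with $D\ge3,\ p\ge4$, or $D\ge4,\ p\ge3$, or $D\ge6,\ p\ge2$. Then $F(D,p,\eta)=\Omega(\log\eta)$.

*Proof:* In the three cases let $G$ be, respectively, the vertex host, the edge host with $q=2$, and the edge host with $q=3$. Choose $\Gamma$ of girth greater than an integer $r\ge1$. Make a topic from every path of $G$ with at most $2r+2$ nodes. Then $G$ is a TCO and the subscription sizes are $2^{O(r)}$.

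Let $A$ be $p$-sized. The counts in the proof of Lemma 1 show that deleting $A$ from $\Gamma$ leaves at least as many edges as vertices, and hence a cycle. So $G-A$ has a component $S$ with more than $r$ nodes.

The eigenvalues of the line graph are $-2$ and the numbers $\lambda+q-1$, where $\lambda$ is an eigenvalue of $\Gamma$. Each host therefore has spectral gap at least $q+1-2\sqrt q>1/6$. By the standard spectral bound [13], at least $|S|(n-|S|)/(6n)\ge|S|/(12p)$ edges leave $S$. They end in at least $|S|/(72p)$ distinct nodes of $A$.

For each such node $u$, choose a connected set $S_u\subseteq S$ of $r$ nodes that contains a neighbor of $u$. Some node of $S$ lies in at least $r/(72p)$ of these sets. If $S_u$ and $S_{u'}$ intersect, then some topic is a path from $u$ to $u'$ with interior in $S_u\cup S_{u'}$. It meets $A$ exactly in $\{u,u'\}$, which forces the edge $uu'$.

Every TCO on $A$ thus contains a clique on at least $r/(72p)$ nodes. Take $r=\Theta(\log\eta)$. ■

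### C. The Classification

**Theorem 4** (Dichotomy). For fixed $D$ and $p\ge2$, the function $\eta\mapsto F(D,p,\eta)$ is bounded if and only if
$$D\le2,\qquad\text{or}\qquad p=2\text{ and }D\le5,\qquad\text{or}\qquad p=D=3.$$

*Proof:* If $D\le2$, an optimal overlay consists of paths and cycles. Joining consecutive nodes of any set $A$ along them gives $D_{OPT}(A)\le2$.

For $p=2$ and $D\le5$, apply Lemma 6 to an optimal overlay. The partition is balanced because $2/7>1/4$, and Lemma 5 bounds its price. For $p=D=3$, use Lemmas 7 and 5, noting that an instance with fewer than $n_0$ nodes has price less than $n_0$.

All remaining pairs are covered by Lemma 8. ■

Table I collects the consequences of Theorems 2 and 4 and Lemma 8.

TABLE I. GROWTH OF $F(D,p,\eta)$ IN $\eta$ FOR FIXED $D$ AND $p$

| | $p=2$ | $p=3$ | $p=4$ | $p\ge5$ |
|---|---|---|---|---|
| $D\le2$ | $O(1)$ | $O(1)$ | $O(1)$ | $O(1)$ |
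| $D=3$ | $O(1)$ | $O(1)$ | $\Omega(\log\eta)$ | $\eta^{\Omega(1)}$ |
| $D=4,5$ | $O(1)$ | $\Omega(\log\eta)$ | $\eta^{\Omega(1)}$ | $\eta^{\Omega(1)}$ |
| $D=6,7$ | $\Omega(\log\eta)$ | $\eta^{\Omega(1)}$ | $\eta^{\Omega(1)}$ | $\eta^{\Omega(1)}$ |
| $D\ge8$ | $\eta^{\Omega(1)}$ | $\eta^{\Omega(1)}$ | $\eta^{\Omega(1)}$ | $\eta^{\Omega(1)}$ |

## VIII. Conclusions

For large $\eta$ and $\log_2\eta\le p\le2^{c\eta}$, the additive term $\eta$ in divide-and-conquer overlay construction is unavoidable under every balanced clustering, even when the whole instance has an overlay of degree three. An algorithm that avoids it must give up balance, leave some parts without topic-connectivity, or discard edges built in the conquer phase. For a fixed number of parts, we have determined exactly when the cost is bounded, and its exponent asymptotically for large optimal degree.

These are worst-case results with large constants, and they do not conflict with the good performance on typical workloads reported in [1]. The exact exponent for a given pair $(D,p)$ remains open, as does the growth rate for the five pairs marked $\Omega(\log\eta)$ in Table I.
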